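# Self-Tuned Multitask Diffusion Tracks Within a Constant Factor of the Centralized Optimum on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multitask diffusion algorithms allow networked agents to track different but related parameter vectors, provided that the clusters and the regularization weights are supplied in advance. We study networks that must find these weights by themselves. Computing the best weights centrally is NP-hard, even approximately. We therefore let each node act selfishly: it combines the estimates of its neighbors with a few private LMS filters, and adapts the combination to reduce its own error. We show that the resulting network satisfies an oracle inequality against all clusterings and weightings at once. When Gaussian tasks drift under an unknown reversible coupling along the graph, the long-run mean-square deviation is at most about $1+\sqrt\kappa$ times that of a centralized Kalman filter that knows the model and sees all the data. Here $\kappa$ measures how unequal the drifts and noise levels are, and equals one in a homogeneous network. The factor does not depend on the size, degrees or spectral gap of the graph, and each node broadcasts one estimate per sample. A network-independent factor also holds for drifts with arbitrary correlation in space and time, as long as their spectrum is bounded above and below.

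## I. Introduction

In a multitask network, each node estimates its own parameter vector and can benefit from neighbors whose vectors are similar. Chen, Richard and Sayed [1] formulated this problem as a game in which clusters of nodes regularize toward each other with possibly asymmetric weights, and they derived diffusion LMS algorithms to solve it. The weights and the clusters are inputs to those algorithms. Their paper closes by asking how the nodes could choose the weights and discover the clusters on their own, while the algorithm runs.

Several works have addressed parts of this question. The effect of a given regularizer on estimation and tracking is analyzed in [2], [3]. Rules that adjust the weights from approximations of the error are proposed in [4], [5]. In [6], neighbors are classified by a threshold test that becomes reliable, for fixed distinct tasks, as the step-size vanishes. Wan and Vlaski [7], [8] estimate the Laplacian of a Gaussian Markov prior from non-cooperative iterates, with guarantees for small step-sizes and long parameter vectors. Distributed Kalman filters such as [9] require the state model, and the model-free learner of [10] is centralized. To our knowledge, no self-tuning rule was known to approach the best centralized estimator uniformly over networks.

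The closest algorithm to ours is the decoupled diffusion scheme of Fernandez-Bes et al. [11]. There, each node keeps a private filter, mixes it with the combined estimates of its neighbors, and adapts the mixture to its own error. That scheme was designed for a single task, and its analysis holds the combination weights fixed. Selfish aggregation has also been studied for a common target, either static [12]–[14] or changing [15].

We adopt the architecture of [11], with a bank of filters in the spirit of [16] and with regret matching [17], [18] as the learning rule. Our contribution is to prove that this closed loop is nearly optimal. There are three main results.

- Theorem 1 bounds the error of the network in terms of any reference tuning, symmetric or not. It needs no model for the tasks.
- Theorem 2 shows that the network is within a factor of about $1+\sqrt\kappa$ of the centralized Kalman filter for coupled Gauss–Markov tasks, on every graph.
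- Theorem 3 gives a network-independent factor over a nonparametric class of drifts, for which there is no finite-dimensional model to identify.

The proof of Theorem 1 adds up the local optimality conditions of the nodes. This follows the pattern of smoothness arguments for the price of anarchy [19] and of the positive-real analysis of recursive identification [20].

Section II describes the model. Section III contrasts global and local tuning, and Section IV gives the algorithm. Section V contains the performance analysis, Section VI works out examples, and Section VII lists what remains open.

## II. Network model and multitask tracking

The main symbols are collected below.

| Symbol | Meaning |
|---|---|
| $\mathcal N_k$ | Neighborhood of node $k$, including $k$ |
| $w_k^\star(n)$, $w_k(n)$ | Task and estimate of node $k$ at time $n$, both in $\mathbb R^L$ |
| $\psi_k^\mu(n)$ | Private filter of node $k$ with step-size $\mu$ |
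| $\mathcal F_n$ | $\sigma$-field of all the data in the network up to time $n$ |
| $\lvert\cdot\rvert$, $\preceq$ | Euclidean norm, positive semidefinite order |

The network has $N$ nodes. At each time $n\ge0$, node $k$ observes a regressor $x_k(n)$ and the scalar
$$d_k(n)=x_k^\top(n)\,w_k^\star(n)+z_k(n).\tag{1}$$
The tasks may be random and time-varying, and they have finite second moments. The estimate $w_k(n)$ must be $\mathcal F_{n-1}$-measurable. Its mean-square deviation (MSD) is $E|w_k(n)-w_k^\star(n)|^2$.

**Assumption 1** (Independent data). The regressors and noises are i.i.d. in time, independent of each other, independent across nodes, and independent of the tasks. The noise $z_k$ has mean zero and variance $\sigma_k^2>0$. The matrix $R_k=E\,x_kx_k^\top$ is positive definite and known to node $k$. For some $\chi\ge0$,
$$E\,(R_k^{-1}x_kx_k^\top-I)(R_k^{-1}x_kx_k^\top-I)^\top\preceq\chi I .$$

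For white Gaussian regressors, $\chi=L+1$. Assumption 1 is in force throughout.

The multitask diffusion LMS of [1, Algorithm 3] is
$$w_k(n+1)=w_k(n)+\mu\,x_k(n)\big(d_k(n)-x_k^\top(n)w_k(n)\big)+\sum_{\ell\in\mathcal N_k\setminus\{k\}}c_{k\ell}\big(w_\ell(n)-w_k(n)\big).\tag{2}$$
In the notation of [1], $c_{k\ell}=\mu\eta\rho_{k\ell}$. We allow any $c_{k\ell}\ge0$ with $\sum_\ell c_{k\ell}\le1-\mu$. Large weights tie nodes into a cluster, small weights regularize, and zero weights cut a link.

## III. Problem formulation

### A. Global tuning

The direct approach is to minimize the steady-state network MSD of (2) over the weights. This is intractable even when the tasks are known.

**Proposition 1** (Hardness of global tuning). Fix $\tau\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can take the graph, the step-size, the data statistics and constant scalar tasks, and return weights for (2) whose steady-state network MSD is within a factor $N^{1-\tau}$ of the minimum.

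*Proof.* We reduce from set splitting, which is NP-complete [21]. Given $U$ elements and $U'$ subsets, one must color the elements with $\pm1$ so that no subset is monochromatic.

Create a node with task $0$ for each element, and join these nodes by a path. For each subset and each sign $s=\pm1$, create a group of $H$ nodes with task $s$, each linked only to the elements of that subset. Thus $N=U+2U'H$. Let the regressors be uniform on $\{\pm1\}$, and set $\mu=1/(8N^2)$ and $\sigma_k^2=(2-\mu)/\mu$. Then (2) is a linear recursion with a fixed nonnegative matrix.

Suppose that a valid coloring exists. Link each group to one element of its subset that has its sign, with symmetric weight $1/(4N)$. The resulting Laplacian $\mathcal L$ is that of $U$ disjoint stars, so its nonzero eigenvalues lie in $[1/(4N),1/4]$. A mode with eigenvalue $\lambda$ has variance
$$\frac{\mu(2-\mu)}{(\mu+\lambda)(2-\mu-\lambda)},$$
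which equals $1$ if $\lambda=0$ and is at most $1/N$ otherwise. The bias is $-\mathcal L(\mu I+\mathcal L)^{-1}w^\star$. This operator is a contraction that annihilates vectors constant on each star, so the squared bias is at most $U$. The total MSD is at most $2U+1$.

Now take any weights, and color an element $+1$ if its steady-state mean is positive and $-1$ otherwise. Suppose that some subset is monochromatic. Consider a node $k$ in the group of that subset whose task $s$ has the opposite sign. Put $c=\sum_\ell c_{k\ell}$ and $t=\mu/(\mu+c)$. The steady-state mean $\bar w_k$ satisfies $s\,\bar w_k\le t$. By nonnegativity, the node's own noise contributes a variance of at least $\mu^2\sigma_k^2\sum_{j\ge0}(1-\mu-c)^{2j}\ge t$. Its MSD is therefore at least $(1-t)^2+t\ge3/4$, and the total is at least $3H/4$.

Choose $H$ polynomially large, so that $N^{1-\tau}(2U+1)<3H/4$. An approximation algorithm would then produce a valid coloring whenever one exists. ∎

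### B. Local tuning

We give each node a much smaller problem. Fix a finite set of step-sizes $\mathcal B\subset(0,1/(\chi+2)]$. For each $\mu\in\mathcal B$, node $k$ runs a private filter, started at zero:
$$\psi_k^\mu(n+1)=\psi_k^\mu(n)+\mu R_k^{-1}x_k(n)\big(d_k(n)-x_k^\top(n)\psi_k^\mu(n)\big).\tag{3}$$
Its *candidates* at time $n$ are
$$0,\qquad w_\ell(n-1)\ \ (\ell\in\mathcal N_k),\qquad\psi_k^\mu(n)\ \ (\mu\in\mathcal B).$$
We denote them by $f_{k,i}(n)$, $i=1,\dots,m_k$.

On a time window $\mathcal I=\{n_0+1,\dots,n_0+T\}$, the *regret* of node $k$ is
$$\varepsilon_k=\max\Big\{0,\ \max_i\frac1T\sum_{n\in\mathcal I}E\,\big(w_k(n)-w_k^\star(n)\big)^\top\big(w_k(n)-f_{k,i}(n)\big)\Big\}.\tag{4}$$
It vanishes exactly when the node cannot lower its own average MSD by moving slightly toward a candidate, with all candidates held fixed. Since $|a|^2-|a'|^2\le2a^\top(a-a')$, every candidate satisfies
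$$\frac1T\sum_{n\in\mathcal I}E|w_k(n)-w_k^\star(n)|^2\le\frac1T\sum_{n\in\mathcal I}E|f_{k,i}(n)-w_k^\star(n)|^2+2\varepsilon_k.\tag{5}$$
A node with small regret is thus never much worse off than with its best private filter.

Inequality (5) does not show that cooperation succeeds. The candidates are the outputs of other selfish learners, and (5) says nothing about what would have happened had all nodes used different weights. Section V closes this gap.

## IV. Self-tuned diffusion algorithm

Each node keeps one nonnegative score per candidate. The constant $\delta\in[0,1)$ is an optional forgetting factor.

**Algorithm 1: Self-tuned multitask diffusion.** Set $w_k(0)=0$ and $s_{k,i}(1)=0$. The private filters follow (3). For $n\ge1$, node $k$ performs two steps.

1. Form and broadcast
$$w_k(n)=\frac{\sum_is_{k,i}(n)f_{k,i}(n)}{\sum_is_{k,i}(n)},$$
using equal weights if all scores are zero.
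2. On receiving sample $n$, compute
$$e_k(n)=R_k^{-1}x_k(n)\big(d_k(n)-x_k^\top(n)w_k(n)\big),\qquad r_{k,i}(n)=e_k^\top(n)\big(f_{k,i}(n)-w_k(n)\big),$$
$$s_{k,i}(n+1)=\max\{0,\ (1-\delta)s_{k,i}(n)+r_{k,i}(n)\}.$$

Step 1 minimizes $\sum_is_{k,i}(n)|w-f_{k,i}(n)|^2$ over $w$. It is therefore a best response in a regularized game of the type introduced in [1], with the scores acting as asymmetric regularization weights. Step 2 is regret matching [17], with the clipping of [18]. We write $s_k$ and $r_k$ for the vectors with entries $s_{k,i}$ and $r_{k,i}$.

**Lemma 1** (Vanishing regret).

(a) If $\delta=0$, $n_0=0$ and the task process is strictly stationary, then $\varepsilon_k\to0$ as $T\to\infty$.

(b) Let the tasks be arbitrary, and suppose that $|r_k(n)|\le G$ for all $n$. If $\delta=0$ and $n_0=0$, then $\varepsilon_k\le G/\sqrt T$. If $\delta>0$, then $\varepsilon_k\le2G\sqrt\delta$ on every window with $T\ge1/\delta$.

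*Proof.* Given the tasks and $\mathcal F_{n-1}$, the mean of $e_k(n)$ is $w_k^\star(n)-w_k(n)$. Hence $E\,r_{k,i}(n)$ is the summand in (4). Step 1 gives $s_k^\top(n)r_k(n)=0$, so
$$|s_k(n+1)|^2\le(1-\delta)^2|s_k(n)|^2+|r_k(n)|^2,\qquad r_{k,i}(n)\le s_{k,i}(n+1)-(1-\delta)s_{k,i}(n).$$
For $\delta=0$ and $n_0=0$, these relations give $\sum_{n\le T}r_{k,i}(n)\le(\sum_{n\le T}|r_k(n)|^2)^{1/2}$. For $\delta>0$, they give $|s_k(n)|\le G/\sqrt\delta$ and $\sum_{n\in\mathcal I}r_{k,i}(n)\le(1+\delta T)G/\sqrt\delta$. This proves (b).

For (a), let $M_T$ be the largest norm of any private filter in the network up to time $T$. All estimates and candidates are convex combinations of private filters and zero, so $|r_k(n)|\le2\sqrt{m_k}\,M_T|e_k(n)|$. Also $E|e_k(n)|^2\le C(1+E|w_k(n)-w_k^\star(n)|^2)$ for a constant $C$. The Cauchy–Schwarz inequality and (5), applied to the zero candidate, yield
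$$\varepsilon_k^2\le C'(1+\varepsilon_k)\,E M_T^2/T,$$
with $C'$ independent of $T$. It remains to show that $EM_T^2=o(T)$.

Write (3) as $\psi(n+1)=\Phi(n)\psi(n)+t(n)$, where $\Phi(n)=I-\mu R_k^{-1}x_k(n)x_k^\top(n)$ and $t(n)=\mu R_k^{-1}x_k(n)d_k(n)$. We have
$$E\,\Phi\Phi^\top\preceq\big((1-\mu)^2+\mu^2\chi\big)I\preceq(1-\mu)I.$$
By independence, $\Phi(n-1)\cdots\Phi(m+1)t(m)$ has second-moment matrix at most $(1-\mu)^{n-1-m}E|t(0)|^2I$. Extend the data to negative times, and let $Y(n)$ be the sum of the norms of these vectors over all $m<n$. Then $|\psi(n)|\le Y(n)$, and $Y$ is stationary and square integrable. For every $a>0$,
$$E\max_{n\le T}Y(n)^2\le a+T\,E\big[Y(0)^2\mathbf 1\{Y(0)^2>a\}\big].$$
Dividing by $T$ and letting $T$ and then $a$ grow shows that the left side is $o(T)$. There are finitely many filters, so $EM_T^2=o(T)$. ∎

## V. Mean-square error performance analysis

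### A. Oracle inequality

A *reference tuning* consists of a set of nodes $V$, weights $p_k>0$ for $k\in V$, and a matrix $A=(a_{k\ell})_{k,\ell\in V}$ such that
$$a_{k\ell}\ge0,\qquad a_{k\ell}=0\ \text{ if }\ell\notin\mathcal N_k,\qquad\sum_\ell a_{k\ell}\le1,\qquad\sum_kp_ka_{k\ell}\le p_\ell.\tag{6}$$
Symmetry is not required. For instance, $A$ may be any irreducible stochastic matrix supported on the links in $V$, with $p$ its stationary distribution. The tuning is used only in the analysis, and the nodes do not know it.

We multiply every vector attached to node $k$ by $\sqrt{p_k}$ and stack the results over $k\in V$. This defines $w(n)$, $w^\star(n)$ and $\psi(n)$, where $\psi$ uses one step-size $\mu\in\mathcal B$. In these coordinates $A$ becomes
$$\mathcal A=\big(\sqrt{p_k/p_\ell}\;a_{k\ell}\big)_{k,\ell}\otimes I_L,$$
which is a contraction by (6) and Jensen's inequality. For $\gamma\in(0,1]$, define
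$$K=I-(1-\gamma)\mathcal A\mathcal A^\top,\qquad S=\gamma K^{-1}.$$
Then $0\prec S\preceq I$. The matrix $S$ acts as a low-pass filter on the graph. For two processes we write
$$\langle a,a'\rangle=\frac1T\sum_{n\in\mathcal I}E\,a^\top(n)a'(n),\qquad\|a\|^2=\langle a,a\rangle,\qquad\|a\|_S^2=\langle a,Sa\rangle .$$
Thus $\|w-w^\star\|^2$ is the $p$-weighted MSD over $V$, averaged over the window.

Finally, let $(\mathcal G_n)$ be any filtration with $\mathcal G_n\supseteq\mathcal F_n$, and set
$$u(n)=E[w^\star(n)\mid\mathcal G_{n-1}],\qquad\hat u(n)=E[w^\star(n)\mid\mathcal G_n],$$
$$\iota(n)=\hat u(n)-u(n),\qquad b(n)=\mathcal A\hat u(n-1)-u(n).$$
Here $\iota$ is the new information about the tasks, and $b$ is the part of their predictable motion that $\mathcal A$ fails to describe.

**Theorem 1** (Oracle inequality). Let $w_k(n)$ be any square-integrable $\mathcal F_{n-1}$-measurable estimates, with regrets $\varepsilon_k$ on the window $\mathcal I$. For every reference tuning, every $\mu\in\mathcal B$, every $\gamma\in(0,1]$ and every filtration as above,
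$$\|w-w^\star\|^2\le\|w^\star-u\|^2+\Big\|\psi-u+\frac{1-\gamma}\gamma\,b\Big\|_S^2+\frac{1-\gamma}\gamma\|\iota\|^2+\frac{2\varepsilon+\Delta/T}\gamma,\tag{7}$$
where $\varepsilon=\sum_{k\in V}p_k\varepsilon_k$ and $\Delta=E|w(n_0)-w^\star(n_0)|^2$.

*Proof.* Put $v=w-u$, and consider
$$f(n)=(1-\gamma)\mathcal Aw(n-1)+\gamma\psi(n).$$
At each node, this is a fixed convex combination of that node's candidates, with any leftover weight placed on zero. Summing (4) with weights $p_k$ gives $\langle w-w^\star,w-f\rangle\le\varepsilon$. Since $w(n)-f(n)$ is $\mathcal G_{n-1}$-measurable, we may replace $w^\star$ by $u$:
$$\langle v,w-f\rangle\le\varepsilon.\tag{8}$$

Let $\tilde v(n)=w(n-1)-\hat u(n-1)$ and $\varphi=\psi-u+\frac{1-\gamma}\gamma b$. Direct substitution shows that
$$w-f=v-(1-\gamma)\mathcal A\tilde v-\gamma\varphi.$$
We have $w-\hat u=v-\iota$, and $\iota(n)$ is orthogonal to the $\mathcal G_{n-1}$-measurable vector $v(n)$. Also $E|w(n_0)-\hat u(n_0)|^2\le\Delta$, by Jensen's inequality. Shifting the time index therefore gives
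$$\|\tilde v\|^2\le\|v\|^2+\|\iota\|^2+\Delta/T.$$

Insert these facts in (8), and use $2\langle v,\mathcal A\tilde v\rangle\le\|\mathcal A^\top v\|^2+\|\tilde v\|^2$. We obtain
$$\gamma\|v\|^2+\langle v,Kv\rangle\le2\gamma\langle v,\varphi\rangle+(1-\gamma)\|\iota\|^2+2\varepsilon+\Delta/T.$$
Completing the square gives
$$2\gamma\langle v,\varphi\rangle-\langle v,Kv\rangle\le\gamma^2\langle\varphi,K^{-1}\varphi\rangle=\gamma\|\varphi\|_S^2.$$
Divide by $\gamma$, and use $\|w-w^\star\|^2=\|w^\star-u\|^2+\|v\|^2$. ∎

To interpret (7), let $\mathcal G_n$ contain the whole trajectory of the tasks. Then $u=w^\star$ and $\iota=0$, and (7) becomes
$$\|w-w^\star\|^2\le\Big\|\psi(n)-w^\star(n)+\frac{1-\gamma}\gamma\big(\mathcal Aw^\star(n-1)-w^\star(n)\big)\Big\|_S^2+\frac{2\varepsilon+\Delta/T}\gamma.$$
The network pays for the private errors and for the mismatch of the tuning only after both have been smoothed by $S$. This holds for all tunings simultaneously, whatever the tasks outside $V$ are. In the setting of Lemma 1(b) with $\delta>0$, it holds on every long window with its own tuning, so the clusters and weights may change over time.

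### B. Error of the private filters

Spectral densities are normalized so that white noise with covariance $Q$ has density $Q$. The next lemma concerns stationary tasks of the form
$$w^\star(n)=\mathcal Aw^\star(n-1)+\xi(n),\qquad E\,\xi(n)=0.\tag{9}$$

**Lemma 2** (Private filters). Let $\mathcal A$ be symmetric with eigenvalues in $[0,1)$. Let $\xi$ have spectral density at most $q_+I$, and let $R_k/(p_k\sigma_k^2)\succeq h_-I$ for $k\in V$. Define
$$Z=\frac{\mu/h_-+q_+/\mu}{2-(1+\chi)\mu}.$$
Then $\zeta=\psi-w^\star$ is a sum $\zeta'+\zeta''$, where $\zeta'$ depends only on the tasks, and the blocks of $\zeta''$ are uncorrelated with each other and with the tasks. Up to terms that vanish as $n\to\infty$,
$$E\,\zeta'\zeta'^\top\preceq\frac{q_+}{\mu(2-\mu)}I,\qquad E\,\zeta''\zeta''^\top\preceq\frac{\mu(1/h_-+\chi Z)}{2-\mu}I,\qquad E\,\zeta\zeta^\top\preceq ZI.$$

*Proof.* Recursion (3) gives
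$$\zeta(n+1)=(1-\mu)\zeta(n)-\big(w^\star(n+1)-w^\star(n)\big)+\mu\nu(n),$$
$$\nu_k(n)=\big(I-R_k^{-1}x_k(n)x_k^\top(n)\big)\zeta_k(n)+\sqrt{p_k}\,R_k^{-1}x_k(n)z_k(n).$$
Let $\zeta'$ be the response to the task increments and the initial condition, and let $\zeta''$ be the response to $\nu$.

With $\beta=1-\mu$, a mode of $\mathcal A$ with eigenvalue $\lambda$ transmits $\xi$ to $\zeta'$ with power gain
$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|e^{i\omega}-1|^2\,d\omega}{|e^{i\omega}-\lambda|^2|e^{i\omega}-\beta|^2}=\frac2{(1+\beta)(1+\lambda)(1-\lambda\beta)}.$$
The function $(1+\lambda)(1-\lambda\beta)$ is concave on $[0,1]$, so it is at least $\min\{1,2\mu\}=2\mu$. This gives the first bound.

Given the tasks and the earlier data, the $\nu_k(n)$ are independent and have mean zero. Let $Z_\infty$ be the upper limit of the largest eigenvalue of $E\,\zeta\zeta^\top$. It is finite by the proof of Lemma 1. Asymptotically, $\nu$ has covariance at most $(1/h_-+\chi Z_\infty)I$, and hence
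$$Z_\infty\le\frac{q_+}{\mu(2-\mu)}+\frac{\mu(1/h_-+\chi Z_\infty)}{2-\mu}.$$
This rearranges to $Z_\infty\le Z$, which gives the other two bounds. ∎

From now on we run Algorithm 1 with $\delta=0$, take $n_0=0$, and assume that the task process is strictly stationary. By Lemma 1(a), the last term of (7) then vanishes as $T\to\infty$.

**Corollary 1** (Unknown clusters). Suppose that the nodes of a set $\mathcal C$ share a task $\theta(n)=\alpha\theta(n-1)+\xi_0(n)$, with $\alpha\in[0,1)$. Let $\xi_0(n)$ have mean zero and covariance $qI$, and be independent of all earlier tasks. Let $R_k/\sigma_k^2\succeq h_-I$ on $\mathcal C$, and define $Z$ with $q_+=q$. For every symmetric stochastic matrix $W$ supported on the links inside $\mathcal C$, and every $\mu\in\mathcal B$,
$$\limsup_{T\to\infty}\frac1{L|\mathcal C|T}\sum_{n\le T}\sum_{k\in\mathcal C}E|w_k(n)-\theta(n)|^2\le\frac{2q}{\mu(2-\mu)}+\mu^2\Big(\frac1{h_-}+\chi Z\Big)\frac{\operatorname{tr}\big(I-(1-\mu)^2W^2\big)^{-1}}{|\mathcal C|}.$$

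*Proof.* Take $V=\mathcal C$, $p_k=1$, $A=\alpha W$ and $\gamma=\mu(2-\mu)$. Let $\mathcal G_n$ be generated by the data and the tasks up to time $n$. Then $b=0$, and the first and third terms of (7) sum to $L|\mathcal C|q/\gamma$. By orthogonality,
$$\|\psi-u\|_S^2\le\|\zeta\|_S^2\le\|\zeta'\|^2+\|\zeta''\|_S^2.$$
Apply Lemma 2 to each node separately. Then use the lack of correlation between the blocks of $\zeta''$, together with $S\preceq\gamma(I-(1-\mu)^2W^2)^{-1}\otimes I_L$. ∎

For comparison, take $R_k=I$ and $\sigma_k^2=1/h_-$, and run (2) with knowledge of the cluster, using $c_{k\ell}=(1-\mu)W_{k\ell}$. If the multiplicative noise is neglected and $\alpha\to1$, its MSD has the same noise term and half the lag term. Corollary 1 requires no separation between $\theta$ and the other tasks.

### C. Comparison with the centralized Kalman filter

We now consider tasks that drift at random while being drawn toward one another.

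**Assumption 2** (Coupled drift). There is a reference tuning $(V,p,A)$ with the following properties.

1. The coupling is reversible, $p_ka_{k\ell}=p_\ell a_{\ell k}$, and the eigenvalues of $A$ lie in $[0,1)$.
2. The tasks in $V$ are independent of the other tasks and obey (9). The process $\xi$ is stationary and Gaussian, with spectral density between $q_-I$ and $q_+I$, where $q_->0$.
3. For $k\in V$, the noise is Gaussian and $h_-I\preceq R_k/(p_k\sigma_k^2)\preceq h_+I$, where $h_->0$.
4. The drift per sample is at most the noise level: $g:=\sqrt{q_-h_+}\le1$.

The set $V$ may be the whole network. The eigenvalue condition holds, for example, when $a_{kk}\ge1/2$ and the row sums are less than one. The row sums may be arbitrarily close to one. For symmetric $A$ and white $\xi$, model (9) is noisy gradient descent on a quadratic regularizer of the kind used in [1]. Strong couplings produce tight clusters, weak couplings produce loosely related tasks, and links with $a_{k\ell}=0$ may join unrelated tasks.

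We compare
$$\mathrm{MSD}_{\rm self}=\limsup_{T\to\infty}\|w-w^\star\|^2,\qquad\mathrm{MSD}_{\rm cent}=\lim_{n\to\infty}E\big|w^\star(n)-E[w^\star(n)\mid\mathcal F_{n-1}]\big|^2.$$
The second limit exists because, by stationarity, the sequence is nonincreasing. No estimator can do better than $\mathrm{MSD}_{\rm cent}$, even with full knowledge of the model and unlimited communication. Define
$$\kappa=\frac{q_+h_+}{q_-h_-},\qquad\mu_0=\sqrt{q_+h_-},\qquad\vartheta=\frac{gZ}{q_-}=\sqrt\kappa\;\frac{\mu/\mu_0+\mu_0/\mu}{2-(1+\chi)\mu}.\tag{10}$$

We need a lower bound on the centralized error. Part (a) below is a form of the posterior Cramér–Rao bound. By *direct measurements of precision $h$* we mean observations of $w^\star(m)$ in independent white Gaussian noise of covariance $h^{-1}I$.

**Lemma 3** (Centralized lower bound). Let Assumption 2 hold.

(a) Suppose that $w^\star(m)$ is measured linearly, at finitely many times, in independent Gaussian noise. The measurement matrices are observed, may be random, and are independent of the tasks. Suppose that the information matrices satisfy $E\,J(m)\preceq hI$. Then, for any vector that is a linear function of the task process, the expected error covariance is at least that obtained from direct measurements of precision $h$ at the same times.

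(b) With direct measurements of precision $h$ at all times before $n$, the error covariance of $w^\star(n)$ is at least $q_-\big[I-(1-\sqrt{q_-h})\mathcal A^2\big]^{-1}$.

*Proof.* Stack the tasks at the relevant times into a vector $\Theta$ with covariance $\Gamma\succ0$. Given the measurement matrices, the posterior covariance of $\Theta$ is $(\Gamma^{-1}+J)^{-1}$, where $J$ is the block diagonal information matrix. This expression is convex and decreasing in $J$, and increasing in $\Gamma$, in the semidefinite order. Any target is a linear function of $\Theta$ plus an independent term, so Jensen's inequality gives (a).

For (b), monotonicity in $\Gamma$ allows us to take $\xi$ white with covariance $q_-I$. The problem then decouples along the eigenvectors of $\mathcal A$. For an eigenvalue $\lambda$, let $y/h$ be the steady-state error, and put $t=y/(1+y)$. The scalar Riccati equation [22] reads
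$$y\,(1-\lambda^2+\lambda^2t)=q_-h.\tag{11}$$
The bracket is at least $t$, so $t^2\le yt\le q_-h$. Substituting $t\le\sqrt{q_-h}$ in (11) gives the claim. ∎

**Theorem 2** (Near-optimality on every network). Let Assumption 2 hold, with $\xi$ white. For every $\mu\in\mathcal B$,
$$\mathrm{MSD}_{\rm self}\le(1+\vartheta)\,\mathrm{MSD}_{\rm cent}.\tag{12}$$
In particular, if $\mathcal B$ contains a step-size within a factor $\sqrt2$ of $\mu_0$ that satisfies $(1+\chi)\mu\le0.07$, then
$$\mathrm{MSD}_{\rm self}\le(1+1.1\sqrt\kappa)\,\mathrm{MSD}_{\rm cent}.$$

*Proof.* Apply Theorem 1 with $\mathcal G_n=\mathcal F_n$ and $\gamma=g$. Then $u$ is the centralized Kalman predictor, $b=0$, and the first term of (7) tends to $\mathrm{MSD}_{\rm cent}$.

Let $Q$ be the covariance of $\xi(n)$. Let $P$ and $F$ be the steady-state prediction and filtering covariances for direct measurements of precision $h_+$:
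$$P=\mathcal AF\mathcal A+Q,\qquad F=(P^{-1}+h_+I)^{-1}.$$
Let $\Sigma$ and $\Sigma^{\rm f}$ be the limits of the expected error covariances of $u(n)$ and $\hat u(n)$. They exist by monotonicity, and they satisfy $\Sigma=\mathcal A\Sigma^{\rm f}\mathcal A+Q$.

The data outside $V$ carry no information on $w^\star$. Inside $V$, the information matrix at time $m$ has blocks $x_k(m)x_k^\top(m)/(p_k\sigma_k^2)$. Lemma 3 therefore gives
$$\Sigma\succeq P,\qquad\Sigma^{\rm f}\succeq F,\qquad S=gK^{-1}\preceq\frac g{q_-}P.\tag{13}$$

We bound the third term of (7) first. Since $I-\mathcal A^2\succeq0$,
$$\lim_T\|\iota\|^2=\operatorname{tr}(\Sigma-\Sigma^{\rm f})=\operatorname{tr}Q-\operatorname{tr}\big[(I-\mathcal A^2)\Sigma^{\rm f}\big]\le\operatorname{tr}Q-\operatorname{tr}\big[(I-\mathcal A^2)F\big]=\operatorname{tr}(P-F).$$
Moreover $P-F\preceq h_+P^2$ and $h_+/g=g/q_-$. Hence
$$\lim_T\frac{\|\iota\|^2}g\le\frac g{q_-}\operatorname{tr}P^2.\tag{14}$$

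For the second term, note that $\psi(n)-u(n)$ is orthogonal to $w^\star(n)-u(n)$. Its second-moment matrix is thus $E\,\zeta\zeta^\top$ minus the error covariance of $u(n)$. By Lemma 2 and (13), this matrix is asymptotically at most $ZI-P$. It is also positive semidefinite, so the last bound in (13) yields
$$\limsup_T\|\psi-u\|_S^2\le\frac g{q_-}\big(Z\operatorname{tr}P-\operatorname{tr}P^2\big).\tag{15}$$

When (14) and (15) are added, the terms in $\operatorname{tr}P^2$ cancel. What remains is $\vartheta\operatorname{tr}P\le\vartheta\operatorname{tr}\Sigma=\vartheta\,\mathrm{MSD}_{\rm cent}$, which proves (12). The last statement follows from (10), since $(\sqrt2+1/\sqrt2)/1.93<1.1$. ∎

For a homogeneous, slowly drifting network and a dyadic bank covering $\mu_0$, the factor is at most $2.1$. It tends to $2$ as the drift slows and the bank is refined. The filter length enters only through the condition on $(1+\chi)\mu$, and the graph does not enter at all.

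### D. Drifts with arbitrary correlation

When $\xi$ is not white, the centralized optimum can exploit correlations of any range in space and time. The same algorithm remains within a constant factor of it.

**Theorem 3** (Nonparametric drift). Let Assumption 2 hold. For every $\mu\in\mathcal B$,
$$\mathrm{MSD}_{\rm self}\le\Big(1+5\vartheta+7\,\frac{q_+^2}{q_-^2}\Big)\mathrm{MSD}_{\rm cent}.$$

*Proof.* Introduce fictitious direct measurements of precision $h_+$ at all times $m\ge0$. Let $\mathcal G_n$ be generated by these and by the actual data, up to time $n$. The algorithm does not see the fictitious measurements. Their purpose is to bound the random posterior covariance almost surely.

Take $\gamma=g$, and let $D=\lim_nE|w^\star(n)-u(n)|^2$. Then $D\le\mathrm{MSD}_{\rm cent}$. The expected information per time step is at most $2h_+I$, and $I-(1-\sqrt2g)\mathcal A^2\preceq\sqrt2K$. Lemma 3 gives
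$$q_-\operatorname{tr}K^{-1}\le\sqrt2\,D.\tag{16}$$
We bound the contributions of $\psi-u$, $\iota$ and $b$ to (7) in turn.

*Private filters.* The second-moment matrix of $\psi-u$ is at most that of $\zeta$. By Lemma 2 and (16),
$$\limsup_T\|\psi-u\|_S^2\le Zg\operatorname{tr}K^{-1}\le\sqrt2\,\vartheta D.\tag{17}$$

*New information.* Let $\Sigma_n$ be the posterior covariance of $w^\star(n)$ given $\mathcal G_{n-1}$. It depends on the past regressors, but it is at most the posterior covariance given the fictitious measurements alone. The latter is at most the error covariance of an exponential average of those measurements with step-size $\mu$. The proof of Lemma 2, with $\chi=0$, therefore gives $\Sigma_n\preceq(Z+o(1))I$ almost surely, with a deterministic $o(1)$.

Let $J(n)$ be the total information matrix at time $n$. It is independent of $\Sigma_n$. Given the regressors, $\iota(n)$ has covariance
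$$\Sigma_n-(\Sigma_n^{-1}+J(n))^{-1}\preceq\Sigma_nJ(n)\Sigma_n.$$
Thus $E|\iota(n)|^2\le2h_+E\operatorname{tr}\Sigma_n^2\le2h_+(Z+o(1))E\operatorname{tr}\Sigma_n$, and
$$\limsup_T\|\iota\|^2/g\le2\vartheta D.\tag{18}$$

*Predictable motion.* By (9), $b(n)=-E[\xi(n)\mid\mathcal G_{n-1}]$. By Lemma 3(a), its power is at most that of the estimate of $\xi(n)$ from direct measurements of precision $2h_+$. Allowing such measurements at all integer times only increases this power.

Let $\Xi(\omega)$ be the spectral density of $\xi$, and put $B(\omega)=I+\mathcal A^2-2\mathcal A\cos\omega$. The noncausal Wiener formula [22] gives
$$E|b(n)|^2\le\frac1{2\pi}\int_{-\pi}^\pi\operatorname{tr}\Big[\Xi\Big(\Xi+\frac B{2h_+}\Big)^{-1}\Xi\Big]d\omega\le\frac{2h_+q_+^2}{2\pi}\int_{-\pi}^\pi\operatorname{tr}(2g^2I+B)^{-1}d\omega .$$
An eigenvalue $\lambda$ of $\mathcal A$ contributes to the last integral, divided by $2\pi$, the amount
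$$\big[(2g^2+(1-\lambda)^2)(2g^2+(1+\lambda)^2)\big]^{-1/2}\le\frac{\sqrt{3/2}}{(1+\lambda)(g+1-\lambda)}\le\frac{\sqrt{3/2}}{1-(1-g)\lambda^2}.$$
The first inequality here is Cauchy–Schwarz. Summing over the eigenvalues and using (16), we find
$$\|b\|^2/g^2\le2\sqrt3\,(q_+/q_-)^2D.\tag{19}$$

The second term of (7) is at most $2\|\psi-u\|_S^2+2\|b\|^2/g^2$. Substituting (17)–(19) gives
$$\mathrm{MSD}_{\rm self}\le\big(1+(2+2\sqrt2)\vartheta+4\sqrt3\,(q_+/q_-)^2\big)D,$$
and the theorem follows. ∎

## VI. Illustrative examples

The following examples are analytical. They show that the benchmark in Theorem 2 can be far below the error of non-cooperative learning, and that no mixing condition is involved.

Take $L=1$, regressors equal to $\pm1$, unit noise variances, and white drift with covariance $qI$ for small $q$. Then $\kappa=1$ and $\chi=0$, and $\mathrm{MSD}_{\rm cent}$ is the sum of the solutions of (11) over the eigenvalues $\lambda$ of $A$. Each solution is within an absolute factor of $q/(\sqrt q+1-\lambda^2)$. In the first two examples, $\alpha<1$ is taken sufficiently close to one.

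### A. A fully connected group

Let $A=\alpha\mathbf 1\mathbf 1^\top/N$, with $N$ of order $q^{-1/2}$. The centralized error per node is of order $q$, and by Theorem 2 so is that of Algorithm 1.

The task of one node is the sum of a white process and an independent autoregression with innovation variance $q/N$. A node working alone therefore has error at least of order $\sqrt{q/N}=q^{3/4}$. Selfish cooperation gains a factor of order $\sqrt N$.

### B. A long cycle

Let $a_{kk}=\alpha/2$ and $a_{k,k\pm1}=\alpha/4$. The eigenvalues are $\alpha\cos^2(\pi j/N)$. As $N\to\infty$, the centralized error per node is of order
$$\int_0^\pi\frac{q\,d\omega}{\sqrt q+\omega^2}\asymp q^{3/4}.$$
Algorithm 1 attains this within the factor $2.1$, although the spectral gap tends to zero and distant tasks are very different.

### C. Groups with different speeds

Join several independent groups of these types by arbitrary additional links, and give each group its own drift variance. Theorem 2 applies to each group with its own $V$ and $\mu$. A single run of Algorithm 1, with a dyadic bank covering the required step-sizes, is within the factor $2.1$ in every group. No node is told the groups, the couplings or the drift rates.

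## VII. Conclusion and perspectives

We have shown that the nodes of a multitask network can choose their regularization weights and their partners autonomously, with one exchange per sample. The global tuning problem is NP-hard. Nevertheless, any local rule with vanishing regret satisfies an oracle inequality against every tuning. For reversibly coupled Gaussian drifts, it comes within a network-independent factor of the best centralized estimator.

The results have limits. The errors are averaged over time, and the comparison with the centralized filter is asymptotic and concerns the weighted sum over $V$. At individual nodes we prove only the guarantee (5). Theorem 1 covers non-reversible weights, but Theorems 2 and 3 require a reversible coupling. We do not know whether the factor $1+\sqrt\kappa$ is sharp. It would be useful to determine whether richer sets of candidates can remove the dependence on $\kappa$, and whether the constant-factor guarantee extends to tasks that are transported across the network in a preferred direction.
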